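\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\D}{\Delta}
\newcommand{\p}{\mathcal{P}}
\newcommand{\sP}{\mathcal{SP}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Vol}{\operatorname{Vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimality of the Multidimensional Staircase Mechanism: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a one-page proof of the theorem of Geng and Viswanath that staircase noise has the least expected $\ell^1$ error among all $\e$-differentially private additive noises for two-dimensional queries. One explicit formula turns the radial profile of a private noise density into a positive combination of staircases, which lies above the profile up to a prescribed radius and below it afterwards. Taking this radius to be the best staircase cost proves the theorem. The argument uses no discretization, rearrangement, compactness or extreme point theory. It is the same for every dimension and every norm, and a few more lines cover every cost that is a nondecreasing function of the norm.
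\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy \cite{DMNS06} limits how much the distribution of a published statistic may depend on the record of one person. It is usually enforced by adding random noise to the statistic, which raises the question of how small that noise can be. For a query with two real components, with sensitivity and error both measured in the $\ell^1$ norm, Geng and Viswanath \cite[Theorem~1]{GV13} prove that the best noise has a staircase-shaped density.

Their proof improves an arbitrary noise distribution in stages. A matrix-filling argument shows that the distribution may be averaged over thin $\ell^1$ layers. Two inductions move mass between the layers until the density is monotone and decays geometrically. A linear program is then solved by a computation specific to the plane, and the width of the layers is sent to zero. Each modification must preserve both the privacy constraint and the total mass.

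In this work we replace these modifications by one comparison. Normalize the sensitivity to one, and let $\lambda$ be the best staircase cost. The theorem says that $\|x\|-\lambda$ has a nonnegative integral against every private distribution. This integral can only go down if we raise the density where $\|x\|<\lambda$ and lower it where $\|x\|>\lambda$, \emph{whatever happens to the total mass}. If $g$ is the radial profile of the density, then
\begin{align}
h(r)=\inf_{s\ge\lambda}\; g(s)\,e^{-\e\lfloor r-s\rfloor}\label{eqn:intro}
\end{align}
makes exactly such a change. Moreover, $h$ is a positive combination of staircases, and for each staircase the integral is nonnegative by the definition of $\lambda$.

\subsection{Related Work}

Dwork et al.\ \cite{DMNS06} introduce differential privacy and achieve it with Laplace noise. Geng and Viswanath \cite{GV16} introduce the staircase distribution for scalar queries and prove it optimal for a wide class of costs. Soria-Comas and Domingo-Ferrer \cite{SD13} arrive at the same shape independently.

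Geng and Viswanath \cite{GV13} settle the two-dimensional $\ell^1$ case and conjecture the result in every dimension; see also Geng, Kairouz, Oh and Viswanath \cite{GKOV15}. Kulesza, Suresh and Wang \cite{KSW25} prove the conjecture, for arbitrary norms. Melbourne, Diaz and Asoodeh \cite{MDA26} treat all costs that are monotone in the norm. They use rearrangement theory to reduce the problem to a compact convex family of radial distributions, and identify the staircases as its extreme points.

The theorems below are therefore known, and our contribution is the proof. The reduction to radial, monotone, geometrically decaying densities goes back to \cite{GV16,GV13}, and Lemma~\ref{lem:mixture} is an explicit form of the extreme point description in \cite{MDA26}. What we believe to be new is the unnormalized envelope \eqref{eqn:intro}, which gives monotonicity, geometric decay and the cost comparison at once. We did not have the full texts of \cite{KSW25,MDA26} at hand: the first is described from its abstract and the second from memory. None of their results is used here.

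Koufogiannis, Han and Pappas \cite{KHP15} prove optimality of Laplace-type noise under a stronger, Lipschitz form of privacy, which excludes staircases. They also subtract a multiplier $\lambda$ from the cost and, for the Euclidean norm, work along rays, where they construct a dual solution from a differential equation. Subtracting the optimal value to remove a normalization is standard in fractional programming \cite{Dinkelbach67}, and the sign comparison is the one familiar from the Neyman--Pearson lemma. Formula \eqref{eqn:intro} is modeled on McShane's extension formula for Lipschitz functions \cite{McShane34}.

\subsection{Organization}

Section~\ref{sec:formulation} sets up the optimization problem and Section~\ref{sec:result} states the results. Section~\ref{sec:proof} contains the whole proof of the main theorem. Section~\ref{sec:general} adapts it to other cost functions.

\section{Problem Formulation}\label{sec:formulation}

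Fix $\e>0$, $\D>0$, a dimension $d\ge1$ and a norm $\|\cdot\|$ on $\R^d$. A query $q$ with values in $\R^d$ has sensitivity at most $\D$ if $\|q(D_1)-q(D_2)\|\le\D$ for all databases $D_1,D_2$ that are neighbors, meaning that they differ in one record.

\begin{definition}[$\e$-differential privacy \cite{DMNS06}]
A randomized mechanism $\mathcal K$ is $\e$-differentially private if $\Pr[\mathcal K(D_1)\in S]\le e^{\e}\Pr[\mathcal K(D_2)\in S]$ for all neighbors $D_1,D_2$ and all measurable $S$.
\end{definition}

As in \cite{GV13}, the mechanism releases $q(D)+X$, where the distribution $\p$ of the noise $X$ does not depend on $D$. It is private for all queries of sensitivity at most $\D$ exactly when
\begin{align}
\p(S)\le e^{\e}\,\p(S+t)\qquad\text{for all Borel } S\subseteq\R^d \text{ and all } \|t\|\le\D. \label{eqn:dp}
\end{align}
Write $\sP$ for the set of probability measures satisfying \eqref{eqn:dp}. We do not assume that they are symmetric or have densities. For a cost function $\loss:\R^d\to[0,\infty)$, the problem is to minimize
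\begin{align}
V(\p)\triangleq\int_{\R^d}\loss(x)\,\p(dx)
\end{align}
over $\p\in\sP$.

\section{Main Result}\label{sec:result}

Put $b\triangleq e^{-\e}$. For $\gamma\in[0,1]$ and $r\ge0$, define the staircase
\begin{align}
\sigma_\gamma(r)\triangleq b^{\lfloor r-\gamma\rfloor+1}=
\begin{cases}
b^{k}, & r\in[k,k+\gamma),\\
b^{k+1}, & r\in[k+\gamma,k+1),
\end{cases}
\qquad k=0,1,2,\dots \label{eqn:sigma}
\end{align}
Note that $\sigma_\gamma(r)\le b^{r-1}$. Let $\p_\gamma$ be the probability distribution with density $a(\gamma)\,\sigma_\gamma(\|x\|/\D)$, where $a(\gamma)>0$ is the normalizing constant. Moving $x$ by at most $\D$ changes the exponent in \eqref{eqn:sigma} by at most one, so $\p_\gamma\in\sP$.

\begin{theorem}\label{thm:main}
For every dimension, every norm and the cost function $\loss(x)=\|x\|$,
\begin{align}
\inf_{\p\in\sP}V(\p)=\inf_{\gamma\in[0,1]}V(\p_\gamma). \label{eqn:main}
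\end{align}
\end{theorem}

\begin{IEEEproof}[Proof idea]
Apply the privacy constraint along rays from the origin, and compare the resulting radial profile with its envelope \eqref{eqn:intro}. Section~\ref{sec:proof} has the full argument.
\end{IEEEproof}

The main theorem of \cite{GV13} is the case $d=2$, $\|\cdot\|=\|\cdot\|_1$.

To evaluate the optimum, write $\sigma_\gamma(r)=(1-b)\sum_{k\ge0}b^k\,\mathbf 1\{r<k+\gamma\}$ and integrate over each ball. This gives
\begin{align}
V(\p_\gamma)=\frac{d\,\D}{d+1}\cdot\frac{\sum_{k\ge0}b^k(k+\gamma)^{d+1}}{\sum_{k\ge0}b^k(k+\gamma)^{d}},
\end{align}
which for $d=2$ is the expression studied in \cite[Section~IV]{GV13}. It is continuous in $\gamma$, so some $\p_{\gamma^*}$ attains both infima in \eqref{eqn:main}.

The same method handles more general costs.

\begin{theorem}\label{thm:general}
Equality \eqref{eqn:main} also holds for $\loss(x)=\phi(\|x\|)$, where $\phi:[0,\infty)\to[0,\infty)$ is any nondecreasing function.
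\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Outline of Proof}

Dividing the norm by $\D$, we may assume that $\D=1$.
\begin{itemize}
\item Step 1 passes from the noise distribution to a function $g$ of the radius.
\item Step 2 constructs the envelope $h$ of $g$.
\item Step 3 writes $h$ as a positive combination of staircases and concludes.
\end{itemize}

\subsection{Step 1}

Let $B=\{x:\|x\|\le1\}$ and $\Sigma=\{u:\|u\|=1\}$. We integrate in polar coordinates:
\begin{align}
\int_{\R^d}F(x)\,dx=\int_0^\infty\!\!\int_\Sigma F(ru)\,\nu(du)\;r^{d-1}dr, \label{eqn:polar}
\end{align}
where $\nu$ is a finite positive measure on $\Sigma$. For the $\ell^1$ norm in the plane, this is the substitution $x=(\pm rt,\pm r(1-t))$, $t\in[0,1]$, with Jacobian $r$. In general it follows from Euclidean polar coordinates $x=\rho\theta$ on substituting $r=\rho\|\theta\|$.

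\begin{lemma}\label{lem:radial}
Let $X$ have distribution $\p\in\sP$, let $U$ be uniform on $B$ and independent of $X$, and let $\delta>0$. Then $\|X+\delta U\|$ has a density $g(r)\,r^{d-1}$, where $g:[0,\infty)\to[0,\infty)$ satisfies
\begin{align}
g(r)\le g(s)\,b^{\lfloor r-s\rfloor}\qquad\text{for all } 0\le r\le s. \label{eqn:g}
\end{align}
\end{lemma}

\begin{IEEEproof}
The vector $X+\delta U$ has the bounded density $f_\delta(x)=\p(x+\delta B)/\Vol(\delta B)$. Taking $S=x+\delta B$ in \eqref{eqn:dp} gives
\begin{align}
f_\delta(x)\le b^{-1}f_\delta(y)\qquad\text{whenever } \|x-y\|\le1. \label{eqn:pointwise}
\end{align}
By \eqref{eqn:polar} we may take $g(r)=\int_\Sigma f_\delta(ru)\,\nu(du)$. For $u\in\Sigma$, one can walk from $ru$ to $su$ in $\lceil s-r\rceil=-\lfloor r-s\rfloor$ steps of length at most one. Hence $f_\delta(ru)\le f_\delta(su)\,b^{\lfloor r-s\rfloor}$. Integrating over $u$ gives \eqref{eqn:g}.
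\end{IEEEproof}

\subsection{Step 2}

\begin{lemma}\label{lem:envelope}
Let $g:[0,\infty)\to[0,\infty)$ satisfy \eqref{eqn:g}, let $\tau\ge0$, and define
\begin{align}
h(r)\triangleq\inf_{s\ge\tau}\;g(s)\,b^{\lfloor r-s\rfloor},\qquad r\ge0.
\end{align}
Then $h$ is nonnegative and nonincreasing, and $h(r+1)=b\,h(r)$. Moreover, $h\ge g$ on $[0,\tau]$ and $h\le g$ on $[\tau,\infty)$.
\end{lemma}

\begin{IEEEproof}
Each function $r\mapsto g(s)\,b^{\lfloor r-s\rfloor}$ has the first three properties, and they pass to the infimum. If $r\le\tau$, every term of the infimum is at least $g(r)$, by \eqref{eqn:g}. If $r\ge\tau$, the term $s=r$ equals $g(r)$.
\end{IEEEproof}

\subsection{Step 3}

\begin{lemma}\label{lem:mixture}
Let $h:[0,\infty)\to[0,\infty)$ be nonincreasing, with $h(r+1)=b\,h(r)$. Then there is a finite nonnegative measure $\mu$ on $[0,1]$ such that
\begin{align}
h(r)=\int_{[0,1]}\sigma_\gamma(r)\,\mu(d\gamma)\qquad\text{for all but countably many } r\ge0. \label{eqn:mixture}
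\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\mu$ be the Stieltjes measure $-dh/(1-b)$ on $[0,1]$, with the one-sided jumps at the endpoints counted as atoms. At each continuity point $r\in(0,1)$ of $h$, the integral in \eqref{eqn:mixture} equals
\begin{align}
b\,\mu([0,r])+\mu((r,1])=\frac{b\,\big(h(0)-h(r)\big)+\big(h(r)-h(1)\big)}{1-b}=h(r),
\end{align}
because $h(1)=b\,h(0)$. A monotone function has at most countably many discontinuities, and replacing $r$ by $r+1$ multiplies both sides of \eqref{eqn:mixture} by $b$. The claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $\lambda\triangleq\inf_\gamma V(\p_\gamma)\in[0,\infty)$. Since every $\p_\gamma$ lies in $\sP$, it suffices to show that $V(\p)\ge\lambda$ for each $\p\in\sP$ of finite cost. Fix $\delta>0$. Take $g$ from Lemma~\ref{lem:radial}, $h$ from Lemma~\ref{lem:envelope} with $\tau=\lambda$, and $\mu$ from Lemma~\ref{lem:mixture}. Then $(r-\lambda)\big(g(r)-h(r)\big)\ge0$ for all $r$, and so
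\begin{align}
V(\p)+\delta-\lambda\;\ge\;\mathbb E\|X+\delta U\|-\lambda
&=\int_0^\infty(r-\lambda)\,g(r)\,r^{d-1}dr \notag\\
&\ge\int_0^\infty(r-\lambda)\,h(r)\,r^{d-1}dr \notag\\
&=\int_{[0,1]}\left(\int_0^\infty(r-\lambda)\,\sigma_\gamma(r)\,r^{d-1}dr\right)\mu(d\gamma)\;\ge\;0. \label{eqn:chain}
\end{align}
Fubini's theorem applies because $\sigma_\gamma(r)\le b^{r-1}$ and $\mu$ is finite. The last inequality holds because, by \eqref{eqn:polar}, the inner integral equals $\big(V(\p_\gamma)-\lambda\big)/\big(a(\gamma)\nu(\Sigma)\big)\ge0$. Letting $\delta\to0$ gives $V(\p)\ge\lambda$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}

After rescaling the norm and the argument of $\phi$, we again have $\D=1$. Let $X$ have distribution $\p\in\sP$. A general $\phi$ may jump or grow quickly, so we first remove the smoothing from Step~1. Integrating \eqref{eqn:dp} over $t\in B$ gives
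\begin{align}
\Vol(B)\,\p(S)\le e^{\e}\int_{\R^d}\p(S+t)\,dt=e^{\e}\Vol(S).
\end{align}
Thus $\p$ has a density, and $f_\delta\le e^{\e}/\Vol(B)$ for all $\delta$. By the Lebesgue differentiation theorem, the bounded function $f=\liminf_{n\to\infty}f_{1/n}$ is a density of $\p$. It inherits \eqref{eqn:pointwise} at all points. The proof of Lemma~\ref{lem:radial}, applied to $f$, shows that $\|X\|$ itself has a density $g(r)\,r^{d-1}$ with $g$ satisfying \eqref{eqn:g}.

Now fix any real $\lambda<\inf_\gamma V(\p_\gamma)$. Then $\phi$ exceeds $\lambda$ somewhere, so $\tau=\inf\{r\ge0:\phi(r)>\lambda\}$ is finite. Take $h$ and $\mu$ from Lemmas~\ref{lem:envelope} and~\ref{lem:mixture} with this $\tau$. Since $\phi$ is nondecreasing, $\big(\phi(r)-\lambda\big)\big(g(r)-h(r)\big)\ge0$ for all $r$. As in \eqref{eqn:chain},
\begin{align}
V(\p)-\lambda\ge\int_0^\infty\big(\phi(r)-\lambda\big)\,h(r)\,r^{d-1}dr=\int_{[0,1]}\frac{V(\p_\gamma)-\lambda}{a(\gamma)\,\nu(\Sigma)}\,\mu(d\gamma)\ge0.
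\end{align}
Here the value $+\infty$ is allowed: Tonelli's theorem applies to the terms containing $\phi$, and the terms containing $\lambda$ are finite. Letting $\lambda$ increase to $\inf_\gamma V(\p_\gamma)$ proves Theorem~\ref{thm:general}. \hfill$\blacksquare$

\end{document}
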